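\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amssymb,amsmath}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Real}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\set}[1]{\lbrace #1 \rbrace}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\tns}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Mhat}{\hat{M}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Restricted isometry for Pauli measurements\\ via tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu proved in 2011 that $O(rd\log^6 d)$ random Pauli measurements have the restricted isometry property (RIP) for $d\times d$ matrices of rank $r$, and that the same is true in any incoherent operator basis. His proof combines the theory of Gaussian processes with entropy duality in Banach spaces.

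We give a two-page proof whose only outside ingredients are the inequalities of Hoeffding and Golden--Thompson. The idea is to write the square of a measurement as the mean of an estimator acting on several copies of a quantum state. This makes it linear in tensor powers of the state, so that a matrix Chernoff bound handles all states at once, without covering numbers. The proof gives the full theorem, and lowers the number of measurements to $O(rd\log^3 d)$.
\end{abstract}


\section{Introduction}

In low-rank matrix recovery, one is given $m$ linear measurements of a $d\times d$ matrix $M$ of rank $r$, with $m$ far smaller than $d^2$, and is asked to find $M$. A standard sufficient condition is the restricted isometry property (RIP), which requires the measurements to nearly preserve the Frobenius norm of every low-rank matrix. When it holds, nuclear-norm minimization recovers all such matrices from the same measurements, and does so stably under noise \cite{RFP,FCRP,CP}.

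This paper concerns measurements drawn at random from the Pauli basis, which are the natural ones in quantum state tomography \cite{GLFBE,Gross}. Liu \cite{Liu} proved that $O(rd\log^6 d)$ of them have the RIP, and this is still the bound quoted in the recent survey \cite{QWZ}. Our purpose is to give a short and elementary proof of his theorem. We keep its full generality: an arbitrary incoherent basis, all complex matrices with $\norm{X}_*\le\sqrt r\norm{X}_F$, the dependence $1/\delta^2$ on the distortion $\delta$, and an exponentially small failure probability. The argument also replaces $\log^6 d$ by $\log^3 d$.

Liu's proof follows the scheme of Rudelson and Vershynin \cite{RV}. It passes to a Gaussian process and applies Dudley's entropy integral. The covering numbers in that integral are bounded by a lemma of Gu\'edon et al.\ \cite{GMPT} (see also \cite{Aubrun}), which rests on Maurey's method and entropy duality, and needs the uniform convexity and type constants of Schatten classes. A concentration inequality for Banach-space-valued sums then gives the tail bound. Junge and Lee \cite{JL} extended this scheme to other Banach spaces, again through entropy integrals. Covers of the nuclear norm ball can also be built by mirror descent, as in \cite{DJR}. That offers a substitute for entropy duality, but leaves the other steps in place.

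We avoid all of these steps. The obstacle to using matrix concentration directly is that the squared measurement $x^2$, where $x=\Tr(\rho V)$, is not linear in the state $\rho$. But $x$ is the bias of a coin, and one flip of this coin can be made by measuring one copy of $\rho$. So the mean of \emph{any} function of $n$ flips is linear in $\rho^{\tns n}$. A matrix Chernoff bound on the $n$-fold tensor power therefore controls that mean for all $\rho$ simultaneously, at a cost proportional to $n\log d$. What remains is a question about a single coin: estimate $x^2$ without bias, using few flips when $|x|$ is large. We do this by flipping until the bias becomes visible, and then multiplying two fresh sample means.

Several of these ideas have precedents. The closest is the work of Haviv and Regev \cite{HR} on subsampled Fourier matrices, which builds on Bourgain \cite{Bourgain} and was refined in \cite{BDJR}. They sort the coefficients of a vector by size, using Maurey approximations of increasing length. Our stopping rule is their sorting rule, and our three logarithms arise as theirs do. Their nets are made by sampling coordinates of the vector, which has no direct counterpart for matrices, since the nuclear norm ball has a continuum of extreme points. Here the tensor power takes the place of the nets, and unbiasedness removes the approximation errors, along with the extra layer of chaining needed there to approach $1/\delta^2$. Linearizing a polynomial on a tensor power in order to apply a random matrix inequality is a known device; see Bri\"et and Gopi \cite{BG}. Our matrix Chernoff argument is that of Ahlswede and Winter \cite{AW}, combined with a standard self-normalization for symmetric variables \cite{dlP}. Letting a first sample fix the size of a second goes back to Stein \cite{Stein}.

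Finally, for sparse vectors, Burstein, Iosevich and Krause \cite{BIK} have recently saved a further logarithm by entropic descent. We do not use their method, and we do not claim that our exponent is optimal.

Section 2 states the theorem, section 3 contains the entire proof, and section 4 has some closing remarks.

\textbf{Notation:} We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms, and $(A,B)=\Tr(A^*B)$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. A \emph{state} is a positive semidefinite matrix of trace 1. Logarithms are natural unless a base is shown.


\section{Our Results}

Let $d\ge2$, and let $W_1,\ldots,W_{d^2}$ be an orthonormal basis of $\CC^{d\times d}$ that is \emph{incoherent}, meaning that
\begin{equation}
\label{eqn-incoherent}
\norm{W_a}\le K/\sqrt d \quad\text{for all } a.
\end{equation}
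Necessarily $K\ge1$. When $d$ is a power of 2, the tensor products of $2\times2$ Pauli matrices, divided by $\sqrt d$, form such a basis with $K=1$. Let $S$ be a uniformly random basis element, and let $S_1,\ldots,S_m$ be independent copies of $S$. The \emph{sampling operator} $\calA:\CC^{d\times d}\to\CC^m$ is
\begin{equation}
(\calA(X))_i=\tfrac{d}{\sqrt m}\,(S_i,X).
\end{equation}

\subsection{RIP for Pauli Measurements}

For $r\ge1$, let $U=\set{X\in\CC^{d\times d} : \norm{X}_*\le\sqrt r\norm{X}_F}$. By Cauchy--Schwarz, $U$ contains every matrix of rank at most $r$.

\begin{thm}
\label{thm-rip}
Let $0<\delta<1$ and $u>0$. Put $s=K^2rd$ and $J=\lceil\log_4 s\rceil$, and suppose that
\begin{equation}
\label{eqn-m}
m\ge 10^4\,\delta^{-2}\,s\,\bigl(12J^2\log(2d)+u\bigr).
\end{equation}
Then, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eqn-rip}
(1-\delta)\norm{X}_F\le\norm{\calA(X)}_2\le(1+\delta)\norm{X}_F \quad\text{for all } X\in U.
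\end{equation}
\end{thm}

This contains Theorem 2.1 of \cite{Liu}. Indeed, replacing $K$ by $\min(K,\sqrt d)$ and $r$ by $\min(r,d)$ preserves both (\ref{eqn-incoherent}) and $U$. So we may assume $s\le d^3$, in which case $J\le4\log d$ and
\[
12J^2\log(2d)\le384\log^3d\le1200\log^6d.
\]
Hence, if $m=CK^2rd\log^6d$ with $C\ge2.4\cdot10^7/\delta^2$, then (\ref{eqn-m}) holds with $u=\delta^2C\log^6d/(2\cdot10^4)$. The failure probability is thus exponentially small in $\delta^2C$, as in Liu's statement. The same reasoning applies with $\log^3d$ in place of $\log^6d$. We have not tried to optimize the constants.

\subsection{Applications}

The universal recovery guarantees in \cite[Section 2.2]{Liu} are obtained by inserting the RIP into results of \cite{FCRP,CP}, so they now hold with $m=O(rd\log^3d)$ Pauli measurements. For instance, Theorem 5 of \cite{FCRP} gives the following, with high probability over $\calA$. For every matrix $M$, any minimizer $\Mhat$ of $\norm{X}_*$ subject to $\calA(X)=\calA(M)$ satisfies $\norm{\Mhat-M}_*\le C_0\norm{M-M_r}_*$. Here $M_r$ is a best rank-$r$ approximation of $M$, and $C_0$ is an absolute constant.


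\section{Proof of the RIP for Pauli Measurements}

We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}: if $y$ is the average of $N$ independent $\pm1$ variables of mean $x$, then $\Pr[|y-x|>a]\le2e^{-Na^2/2}$ for all $a>0$.
\item \emph{The Golden--Thompson inequality} \cite{Golden,Thompson}: $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for Hermitian $A$ and $B$.
\end{itemize}

\subsection{Overview}

We state two lemmas and deduce Theorem \ref{thm-rip} from them. The lemmas are proved in the next two subsections.

By \emph{flips of bias} $x\in[-1,1]$ we mean independent $\pm1$ variables of mean $x$. The mean of a function $\phi:\set{\pm1}^n\to\RR$ of $n$ such flips is the polynomial
\begin{equation}
\label{eqn-P}
P_\phi(x)=\sum_{\xi\in\set{\pm1}^n}\phi(\xi)\prod_{j=1}^n\frac{1+\xi_jx}{2},
\end{equation}
and its second moment is $P_{\phi^2}(x)$.

Let $V$ be a random Hermitian $D\times D$ matrix, taking finitely many values, with $\norm{V}\le1$. Let $V_1,\ldots,V_m$ be independent copies of $V$. For a function $f$ of $V$, write $\EE f$ for its expectation and $\Ehat f=\frac1m\sum_if(V_i)$ for its sample average. Each state $\rho$ defines a function of $V$,
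\[
x_\rho=\Tr(\rho V)\in[-1,1].
\]
The first lemma bounds the sampling error of $P_\phi(x_\rho)$ for all states at once.

\begin{lem}
\label{lem-tensor}
Let $\phi:\set{\pm1}^n\to\RR$ and $t>0$. With probability at least $1-e^{-t}$, every state $\rho$ satisfies
\[
(\Ehat-\EE)P_\phi(x_\rho)\le(\Ehat+\EE)P_{\phi^2}(x_\rho)+\frac{n\log D+t}{m}.
\]
\end{lem}

The second lemma writes $x^2$ as a sum of such polynomials, where the terms that use many flips have small second moments.

\begin{lem}
\label{lem-coin}
For every integer $J\ge1$ there are functions $\phi_k:\set{\pm1}^{n_k}\to\RR$, $k=1,\ldots,J$, with $n_k\le11J\cdot4^k$, such that for all $x\in[-1,1]$,
\[
\sum_{k=1}^JP_{\phi_k}(x)=x^2,\qquad
\sum_{k=1}^J4^kP_{\phi_k^2}(x)\le39x^2+2\cdot4^{-J}.
\]
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm-rip}.}
Set $D=2d$, $\eta=\delta/100$ and $t=u+\log(4J)$. Apply Lemma \ref{lem-tensor} to the $2J$ functions $\pm\eta4^k\phi_k$, and divide by $\eta4^k$. With probability at least $1-2Je^{-t}=1-\frac12e^{-u}$, we get, for all $k$ and all states $\rho$,
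\[
\bigl|(\Ehat-\EE)P_{\phi_k}(x_\rho)\bigr|
\le\eta\,(\Ehat+\EE)\,4^kP_{\phi_k^2}(x_\rho)+\frac{11J\log D+4^{-k}t}{\eta m}.
\]
Now sum over $k$. Since $\log(4J)\le J^2\log D$, the last terms add up to at most $(12J^2\log D+u)/(\eta m)$, which is at most $\eta/s$ by (\ref{eqn-m}). Using Lemma \ref{lem-coin} and $4^{-J}\le1/s$, we obtain
\begin{equation}
\label{eqn-states}
\bigl|(\Ehat-\EE)x_\rho^2\bigr|\le39\eta\,(\Ehat+\EE)x_\rho^2+5\eta/s
\quad\text{for all states }\rho.
\end{equation}

We pass from states to general matrices by the usual Hermitian dilation. By homogeneity, it is enough to treat $X\in U$ with $\norm{X}_*=1$. Take a singular value decomposition $X=\sum_j\sigma_jv_jw_j^*$, and put
\[
\rho=\frac12\sum_j\sigma_j\begin{pmatrix}v_j\\w_j\end{pmatrix}\begin{pmatrix}v_j\\w_j\end{pmatrix}^{\!*},
\qquad
\calH(B)=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.
\]
Then $\rho$ is a state, $\norm{\calH(B)}=\norm{B}$, and $\Tr(\rho\,\calH(B))=\Real(B,X)$. We use (\ref{eqn-states}) twice, with $V=\frac{\sqrt d}{K}\calH(S)$ and with $V=\frac{\sqrt d}{K}\calH(\mathrm{i}S)$. Both have norm at most 1 by (\ref{eqn-incoherent}), and neither depends on $X$. So, with probability at least $1-e^{-u}$, both inequalities hold for all $X$.

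In these two cases, $x_\rho$ is the real and the imaginary part of $\frac{\sqrt d}{K}(S,X)$. Also $d^2\,\Ehat|(S,X)|^2=\norm{\calA(X)}_2^2$ by definition, and $d^2\,\EE|(S,X)|^2=\norm{X}_F^2$ by Parseval's identity. Adding the two inequalities and multiplying by $K^2d$ gives
\[
\Bigl|\norm{\calA(X)}_2^2-\norm{X}_F^2\Bigr|
\le39\eta\bigl(\norm{\calA(X)}_2^2+\norm{X}_F^2\bigr)+\frac{10\eta}{r}.
\]
Since $X\in U$, we have $1/r\le\norm{X}_F^2$, so the right side is at most $\frac\delta2(\norm{\calA(X)}_2^2+\norm{X}_F^2)$. Therefore
\[
(1-\delta)^2\le\frac{1-\delta/2}{1+\delta/2}
\le\frac{\norm{\calA(X)}_2^2}{\norm{X}_F^2}
\le\frac{1+\delta/2}{1-\delta/2}\le(1+\delta)^2,
\]
which is (\ref{eqn-rip}). \done


\subsection{Proof of Lemma \ref{lem-tensor} (concentration on a tensor power)}

Substitute $V$ for $x$ in (\ref{eqn-P}), to get a Hermitian matrix of dimension $D^n$:
\[
H_\phi(V)=\sum_{\xi\in\set{\pm1}^n}\phi(\xi)\bigotimes_{j=1}^n\frac{I+\xi_jV}{2}.
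\]
It satisfies
\begin{equation}
\label{eqn-H}
\Tr\bigl(\rho^{\tns n}H_\phi(V)\bigr)=P_\phi(x_\rho),
\qquad
H_\phi(V)^2\preceq H_{\phi^2}(V).
\end{equation}
The identity holds because the trace is multiplicative on tensor products. For the inequality, diagonalize $V$. The $2^n$ tensor products become nonnegative diagonal matrices that sum to $I$, and the claim is Jensen's inequality in each diagonal entry.

Let $V_1',\ldots,V_m'$ be further independent copies of $V$, and define
\[
Y_i=H_\phi(V_i)-H_\phi(V_i'),\qquad Z_i=Y_i-\tfrac12Y_i^2,\qquad Z=\sum_{i=1}^mZ_i.
\]
The matrices $Y_i$ and $-Y_i$ have the same distribution, and $\cosh y\le e^{y^2/2}$ for real $y$. Hence $\EE e^{Z_i}=\EE[\cosh(Y_i)e^{-Y_i^2/2}]\preceq I$. By Golden--Thompson and independence, we can remove the summands one at a time:
\begin{equation}
\label{eqn-mgf}
\EE\Tr e^Z\le\Tr\bigl(\EE e^{Z_1+\cdots+Z_{m-1}}\;\EE e^{Z_m}\bigr)
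\le\EE\Tr e^{Z_1+\cdots+Z_{m-1}}\le\cdots\le\Tr I=D^n.
\end{equation}

For Hermitian $A$ and $B$ we have $\frac12(A-B)^2\preceq A^2+B^2$, the difference being $\frac12(A+B)^2$. So (\ref{eqn-H}) gives $\frac12Y_i^2\preceq H_{\phi^2}(V_i)+H_{\phi^2}(V_i')$. Write $\EE'$ for expectation over the $V_i'$ alone, and $\lambda_{\max}$ for the largest eigenvalue. For every state $\rho$, the matrix $\rho^{\tns n}$ is also a state, so by (\ref{eqn-H}),
\[
m\Bigl[(\Ehat-\EE)P_\phi(x_\rho)-(\Ehat+\EE)P_{\phi^2}(x_\rho)\Bigr]
\le\EE'\Tr(\rho^{\tns n}Z)\le\EE'\lambda_{\max}(Z)=:F.
\]
The random variable $F$ does not depend on $\rho$. By Jensen's inequality and (\ref{eqn-mgf}), $\EE e^F\le\EE\Tr e^Z\le D^n$. Markov's inequality now gives $\Pr[F>n\log D+t]\le e^{-t}$. \done


\subsection{Proof of Lemma \ref{lem-coin} (estimating the squared bias of a coin)}

Take a sequence of flips of bias $x$. For $k=1,\ldots,J$, let $y_k$ be the average of the first $9J\cdot4^k$ flips. Let $a_k$ and $b_k$ be the averages of the next two blocks of $4^k$ flips each. Let $\tau$ be the least $k$ with $|y_k|\ge2\cdot2^{-k}$, or $\tau=J$ if there is none. Define
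\[
\phi_k=\mathbf{1}[\tau=k]\;a_kb_k.
\]
This is a function of the first $n_k=(9J+2)4^k\le11J\cdot4^k$ flips, and its definition does not involve $x$. Its three factors depend on disjoint sets of flips. The last two have mean $x$ and variance at most $4^{-k}$. Thus
\[
P_{\phi_k}(x)=\Pr[\tau=k]\,x^2,\qquad
P_{\phi_k^2}(x)\le\Pr[\tau=k]\,(x^2+4^{-k})^2.
\]
Summing the first relation gives $\sum_kP_{\phi_k}(x)=x^2$. The second gives
\[
\sum_k4^kP_{\phi_k^2}(x)\le\EE T,\qquad\text{where } T=4^\tau x^4+2x^2+4^{-\tau}.
\]

Let $G$ be the event that $|y_k-x|\le2^{-k}$ for all $k\le J$. On $G$, we can compare $|x|$ with $2^{-\tau}$ in both directions.
\begin{itemize}
\item If $\tau>1$, the rule did not stop at $\tau-1$, so $|x|\le3\cdot2^{-(\tau-1)}$. This bound is trivial if $\tau=1$. Hence $4^\tau x^4\le36x^2$.
\item If $\tau<J$, then $|y_\tau|\ge2\cdot2^{-\tau}$, so $|x|\ge2^{-\tau}$. Hence $4^{-\tau}\le x^2+4^{-J}$ for every value of $\tau$.
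\end{itemize}
So $T\le39x^2+4^{-J}$ on $G$. By Hoeffding's inequality, $\Pr[G^c]\le2Je^{-9J/2}\le2J\cdot64^{-J}$. Since $T\le4^J+3\le2\cdot4^J$ always, the event $G^c$ contributes at most $4J\cdot16^{-J}\le4^{-J}$ to $\EE T$. Altogether, $\EE T\le39x^2+2\cdot4^{-J}$. \done


\section{Outlook}

The RIP for Pauli measurements comes down to a matrix Chernoff bound and an unbiased estimator for the squared bias of a coin. Orthonormality of the basis entered only through Parseval's identity, and (\ref{eqn-states}) needs nothing of $V$ beyond its norm bound. The argument may therefore be useful for other measurement ensembles.

The three logarithms in Theorem \ref{thm-rip} have separate sources: the dimension factor in Lemma \ref{lem-tensor}, the number $J$ of scales, and the factor $J$ in the number of flips that makes the stopping rule reliable. For $k$-sparse vectors of length $N$ and random Walsh--Hadamard rows, order $k\log k\log(N/k)$ measurements are necessary over a wide range of $k$ \cite{BLLMR}. In view of this and of \cite{BIK}, it is natural to ask whether an equally short argument gives $O(rd\log^2d)$ for Pauli measurements.


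\end{document}
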